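\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\usepackage[scale={0.74,0.78}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\gcal}{\mathcal{G}}
\DeclareMathOperator{\supp}{supp}

\title{Wasserstein Embeddings of Point Clouds: From Optimal Dimension-Free Distortion to Sparse Feature Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

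\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the $L_1$ distance between permutation-invariant features can reproduce the $1$-Wasserstein (earth mover's) distance between point clouds.
For clouds of at most $n$ points we construct a feature map with distortion $19+18\log n$, in \emph{every} dimension and with no assumption on the spread of the points.
This matches a lower bound of Khot and Naor up to a constant, and improves the bound $O(\log n\cdot\log(d\Delta))$ known since 2008 for the grid $\{0,\ldots,\Delta\}^d$.
The map is not of sum-pooling type, and we show that this is unavoidable: in high dimension, sum pooling has distortion $\Omega(\sqrt n)$.
If the $n$ points may carry arbitrary weights, then every map has distortion $\Omega(n^{1/3})$ in high dimension.
The construction also yields positive definite Wasserstein kernels of optimal accuracy and a sparse representation for nearest neighbor search.
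\end{abstract}

\section{Introduction}

Documents described by word vectors~\cite{kusner}, images described by local descriptors~\cite{rubner,grauman} and many other inputs to learning algorithms are unordered collections of points in a high-dimensional space.
The usual way to compare two such clouds is the $1$-Wasserstein distance $W_1$.
Kernel machines and nearest neighbor indices, however, work best with vectors.
Much effort has therefore gone into feature maps whose distances imitate optimal transport, including quadtree embeddings~\cite{charikar,indykthaper,backurs}, tree-sliced kernels~\cite{le}, sorting-based layers~\cite{amirdym,dym} and learned embeddings~\cite{courty}.

The quality of such a map is measured by its \emph{distortion}.
For $W_1$ the natural target is $L_1$, since $L_1$ distances admit both positive definite kernels and locality-sensitive hashing.
For clouds of $n$ points in $\{0,\ldots,\Delta\}^d$, the best distortion we are aware of is $O(\log n\cdot\log(d\Delta))$, due to Andoni, Indyk and Krauthgamer~\cite{aik}.
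The construction of Khot and Naor~\cite{khotnaor} gives a lower bound of order $\log n$.
The gap is quadratic when $d\Delta$ is polynomial in $n$, and it is unbounded for real-valued data.
Approximation factors close to $\log n$ have since been reached by methods that look at both clouds~\cite{cjlw} or at the whole database~\cite{jwz}, but these methods do not provide a feature map.

In this paper we close the gap by constructing a single map, fixed before any data are seen, with distortion $O(\log n)$.
Earlier embeddings cut space at a sequence of scales and pay a factor $\log n$ at each scale separately.
We let each cloud choose its own edge vectors in the partition tree, and we encode them so that distances cannot shrink.
The costs of the scales are then coupled: a scale is expensive for a point only if the cell of that point is losing mass at that scale, and the logarithm of this mass can drop by at most $\log n$ in total.

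We also show that two features of the result are necessary.
The map cannot be an average of features of the individual points, and the weights of the points cannot be arbitrary.
In either case the distortion in high dimension becomes polynomial in $n$.

On the algorithmic side, one random draw of the map has at most $2n-1$ nonzero blocks, and for binary data it is evaluated in linear time.
On a grid, a smoothed version preserves all distances simultaneously, with a number of coordinates polynomial in the bit length of the input.

Section~\ref{sec:theory} defines the map, states the distortion bounds and compares them with earlier work.
Section~\ref{sec:algorithms} treats the sparse and finite-dimensional versions, and Section~\ref{sec:conclusion} lists what remains open.
The longer proofs are in the Supplementary Material.

\section{Theory}\label{sec:theory}

\subsection{Problem Setting}

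We write $|x|$ for the $\ell_1$ norm of $x\in\R^d$, and $\pcal$ for the set of finitely supported probability measures on $\R^d$.
For $\mu,\nu\in\pcal$,
\[
W_1(\mu,\nu):=\min_{\pi}\sum_{x,y}\pi(x,y)\,|x-y|,
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$.
A point cloud, possibly with repeated points, is identified with its empirical measure, so every map on $\pcal$ is permutation invariant.
Let $\pcal_n$ consist of the measures all of whose atoms have mass at least $1/n$.
It contains all clouds of at most $n$ points.
Let $\scal_n\supset\pcal_n$ consist of the measures with at most $n$ atoms.

A map $F$ from a subset of $\pcal$ to an $L_1$ space has \emph{distortion at most $D$} if, after rescaling $F$,
\[
W_1(\mu,\nu)\le\|F(\mu)-F(\nu)\|\le D\,W_1(\mu,\nu)\qquad\text{for all }\mu,\nu\text{ in the subset}.
\]
The problem is to find the least distortion that is achievable on $\pcal_n$ in every dimension $d$.

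\subsection{Notation}

Logarithms are natural unless a base is shown, $\#S$ is the cardinality of $S$, and $\|\cdot\|$ is an $L_1$ norm.
We put $K_n:=19+18\log n$.
The barycenter of $\mu$ is $m_\mu$.
If $\mu(c)>0$, then $m_\mu(c)$ is the barycenter of $\mu$ conditioned on the set $c$.

\begin{definition}[Hierarchy]
A hierarchy is a sequence $(\ccal_j)_{j\in\Z}$ of countable partitions of $\R^d$ such that $\ccal_j$ refines $\ccal_{j-1}$.
The members of $\ccal_j$ are the cells of level $j$, and cells of different levels are regarded as distinct.
The parent $\hat c$ of $c\in\ccal_j$ is the cell of level $j-1$ containing it.
The hierarchy \emph{resolves} a finite set if the set lies in one cell at some level, and its points lie in distinct cells at some level.
\end{definition}

A \emph{cut} $\omega=(i,\theta)$ with coordinate $i$ and threshold $\theta$ splits $\R^d$ into $\{x_i\le\theta\}$ and $\{x_i>\theta\}$.
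Let $\lambda$ be the product of counting measure in $i$ and Lebesgue measure in $\theta$. Then
\begin{equation}\label{eq:cuts}
\lambda\{\omega:\omega\text{ separates }x\text{ from }y\}=|x-y|.
\end{equation}

\begin{definition}[Poisson Hierarchy]
Draw a Poisson process of pairs $(\omega,t)$ with intensity $\lambda\otimes dt$, where $t>0$ is called the birth time of the cut $\omega$.
Let $c_t(x)$ be the set of points that no cut born by time $t$ separates from $x$.
Independently draw $U$ uniformly from $[0,1]$, and put $t_j:=e^{j+U}$ and $\ccal_j:=\{c_{t_j}(x):x\in\R^d\}$.
\end{definition}

This is a close relative of the Mondrian process~\cite{royteh}.
It resolves any fixed finite set almost surely.
We label the cell $c_{t_j}(x)$ by $(j,\kappa)\in\Z\times\Z^d$, where $\kappa_i$ is the signed number of cuts in coordinate $i$, born by time $t_j$, that separate $x$ from the origin.
The set of labels is thus not random.

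\subsection{Main results}

The embeddings of \cite{charikar,indykthaper,aik} have the form
\begin{equation}\label{eq:old}
\mu\longmapsto\big(w_c\,\mu(c)\big)_{c},
\end{equation}
where $c$ runs over the cells of a random hierarchy and the weights $w_c$ are fixed in advance.
Each weight must be large enough for the worst cloud.
Every level then contributes its own factor $\log n$, although no single cloud is bad at all levels.

We replace the number $w_c$ by a vector that depends on the cloud.
Put $v_\mu(c):=m_\mu(c)-m_\mu(\hat c)$ if $\mu(c)>0$, and $v_\mu(c):=0$ otherwise. Define
\begin{equation}\label{eq:phi}
\Phi(\mu):=\Big(m_\mu,\ \big(\one_{(0,\mu(c)]}\,v_\mu(c)\big)_c\Big).
\end{equation}
The block of the cell $c$ is the function in $L_1((0,1];\R^d)$ that equals $v_\mu(c)$ on $(0,\mu(c)]$ and vanishes elsewhere.
The norms of the blocks are added, so that
\begin{equation}\label{eq:dist}
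\|\Phi(\mu)-\Phi(\nu)\|=|m_\mu-m_\nu|+\sum_c\int_0^1\big|\one_{u\le\mu(c)}\,v_\mu(c)-\one_{u\le\nu(c)}\,v_\nu(c)\big|\,du .
\end{equation}
The mass is written in unary, as in histogram intersection kernels~\cite{grauman}.
If we used the product $\mu(c)v_\mu(c)$ instead, a change in the mass could cancel a change in the vector.
With the encoding \eqref{eq:phi} this cannot happen.

\begin{lemma}[Structural result on hierarchies]\label{lem:structure}
For every hierarchy that resolves $\supp\mu\cup\supp\nu$,
\[
\|\Phi(\mu)-\Phi(\nu)\|\ge W_1(\mu,\nu).
\]
\end{lemma}

The expansion of $\Phi$ is governed by the mean distance from a point to the mass in its own cell.
For $\rho\in\pcal$ and an atom $x$ of $\rho$, let
\[
R_t(\rho,x):=\frac1{\rho(c_t(x))}\sum_{z\in c_t(x)}\rho(z)\,|z-x|,
\qquad
h(\rho,x):=\min\Big\{\log\frac1{\rho(x)},\ \#\supp\rho-1\Big\}.
\]
The next lemma bounds $R_t$ over all scales at once.

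\begin{lemma}[Joint bound over all scales]\label{lem:budget}
Let $x$ be an atom of $\rho\in\pcal$, let $y\ne x$, and let $\tau$ be the first birth time of a cut separating $x$ from $y$. Then
\[
\int_0^\infty\E R_t(\rho,x)\,dt\le h(\rho,x)
\qquad\text{and}\qquad
\int_0^\infty\E\big[\one_{\tau\le t}\,R_t(\rho,x)\big]\frac{dt}t\le|x-y|\,h(\rho,x).
\]
\end{lemma}

Both lemmas are proved in Supplementary Material~\ref{supp:structure}.
Now let $F(\mu)$ be $\Phi(\mu)$ regarded as a function of the Poisson hierarchy.
This is again an element of an $L_1$ space, with $\|F(\mu)-F(\nu)\|=\E\|\Phi(\mu)-\Phi(\nu)\|$.
Our main theorem is proved in Supplementary Material~\ref{supp:upper}.

\begin{theorem}[Dimension-free embedding of the Wasserstein distance]\label{thm:main}
For every $d$, all $\mu,\nu\in\pcal$ and every coupling $\pi$ of $\mu$ and $\nu$,
\begin{equation}\label{eq:main}
W_1(\mu,\nu)\le\|F(\mu)-F(\nu)\|\le\sum_{(x,y)\in\supp\pi}\pi(x,y)\,|x-y|\Big(19+9\log\frac1{\mu(x)\nu(y)}\Big).
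\end{equation}
In particular, $F$ has distortion at most $K_n$ on $\pcal_n$, for all $n$ simultaneously.
Moreover, $F$ has distortion at most $36n$ on $\scal_n$.
\end{theorem}

\begin{corollary}[Optimal distortion for point clouds]\label{cor:optimal}
For $n\ge2$ and $d\ge2\log_2n$, the least distortion of a map from $\pcal_n$ to $L_1$ lies between $\lfloor\log_2n\rfloor/50$ and $K_n$.
The same holds if squared Hilbert distances are allowed in place of $L_1$ distances.
\end{corollary}

The lower bound in Corollary~\ref{cor:optimal} is due to Khot and Naor~\cite{khotnaor}.
We reproduce their argument in Supplementary Material~\ref{supp:lower} in order to track the size of the clouds.

\begin{remark}
By Schoenberg's theorem~\cite{schoenberg}, a symmetric dissimilarity $\psi$ that vanishes on the diagonal makes $e^{-\gamma\psi}$ positive definite for all $\gamma>0$ exactly when it is a squared Hilbert distance.
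Every $L_1$ distance is of this kind.
Hence $k_\gamma(\mu,\nu):=e^{-\gamma\|F(\mu)-F(\nu)\|}$ is a positive definite kernel, and on $\pcal_n$ it satisfies
\[
e^{-\gamma K_nW_1}\le k_\gamma\le e^{-\gamma W_1}.
\]
By Corollary~\ref{cor:optimal}, no such family of kernels improves on $K_n$ by more than a constant factor.
The upper bounds also hold, up to a factor $1+\varepsilon$, for the ground norms $\ell_p^d$ with $1\le p\le2$, including the Euclidean norm, because these embed almost isometrically in some $\ell_1^{d'}$.\hfill\qed
\end{remark}

Other symmetries reduce to point clouds by passing to orbits, as in~\cite{khotnaor}.

\begin{corollary}[Invariant features for a finite group]\label{cor:group}
Let $G$ be a finite group of isometries of a subset of $\ell_1^d$.
Then the quotient distance $\min_{g\in G}|gx-y|$ embeds in $L_1$ with distortion at most $19+18\log\#G$.
\end{corollary}

Indeed, the uniform measures on the orbits of $x$ and $y$ belong to $\pcal_{\#G}$, and their $W_1$ distance equals the quotient distance.
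No two points of the two orbits are closer than this, and for a minimizing $g$ the pairs $(g'gx,g'y)$, $g'\in G$, attain it.
For binary strings of length $d$ up to cyclic shifts we obtain distortion $O(\log d)$, which matches the lower bound in~\cite{khotnaor}.

We turn to the limits of the result.
Call a map \emph{sum-pooling} if it has the form $\mu\mapsto\sum_x\mu(x)\varphi(x)$ for some $L_1$-valued $\varphi$.
Examples are the maps \eqref{eq:old}, the embedding behind the sliced $1$-Wasserstein distance, and the averaged pooling layer of Deep Sets~\cite{zaheer}.

\begin{theorem}[Sum pooling and arbitrary weights]\label{thm:lower}
Consider only measures supported on $\{0,1\}^d$.
\begin{enumerate}
\item[(a)] Every sum-pooling map has distortion at least $\min\{\sqrt n/5,\ (\log_2d)/9\}$ on clouds of at most $n$ points.
\item[(b)] Every map into $L_1$ has distortion at least $\min\{n^{1/3}/6,\ (\log_2d)/9\}$ on $\scal_n$.
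\end{enumerate}
\end{theorem}

The proof is in Supplementary Material~\ref{supp:lower}.

\begin{remark}
By part (a), no sharper analysis of \eqref{eq:old} can give Theorem~\ref{thm:main}.
By part (b), the logarithms of the inverse masses in \eqref{eq:main} cannot be replaced by the logarithm of the number of atoms.
In the worst case over $d$, the distortion is thus $\Theta(\log n)$ for $n$ equally weighted points and $n^{\Theta(1)}$ for $n$ arbitrarily weighted points.\hfill\qed
\end{remark}

\subsection{Comparison of the Distortion Bounds with Earlier Work}

\textbf{Related work on data-independent embeddings}.
Embeddings of $W_1$ through random trees go back to Charikar~\cite{charikar} and to Indyk and Thaper~\cite{indykthaper}.
Their distortion is logarithmic in the size of the ground space, and so is linear in $d$ for the cube.
When all measures are allowed, this is optimal for the cube~\cite{khotnaor}.
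It is also optimal for the planar grid, as Gartland and Ostrovskii~\cite{gartland} recently showed, improving on Naor and Schechtman~\cite{naorschechtman}.
Andoni, Indyk and Krauthgamer~\cite{aik} used the bounded size of the clouds to obtain $O(\log n\cdot\log(d\Delta))$.
Theorem~\ref{thm:main} removes the second factor and needs no grid.

In invariant learning, the main bi-Lipschitz construction for clouds sorts one-dimensional projections.
For the $2$-Wasserstein distance and a Euclidean target, its best distortion lies between order $\sqrt n$ and roughly $n^2$~\cite{dym}.
Our results do not address that distance.
Amir and Dym~\cite{amirdym} proved that arbitrarily weighted measures have no bi-Lipschitz embedding in a finite-dimensional space.
Theorem~\ref{thm:lower}(b) shows that arbitrary weights remain costly when the target is infinite-dimensional.

\textbf{Related work on data-dependent methods}.
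Backurs et al.~\cite{backurs} evaluate the tree matching in the true ground metric and obtain an $O(\log^2n)$ approximation for nearest neighbor search.
The closest precursor of our analysis is the work of Chen, Jayaram, Levi and Waingarten~\cite{cjlw}.
They weight the edges of a random tree by average distances between the points of both clouds, charge these weights to the shrinking population of a cell, and obtain a $\tilde O(\log n)$ approximation.
Lemma~\ref{lem:budget} is a continuous-time form of this charging idea, and a similar telescoping appears in~\cite{frt}.
Because their weights depend on the pair being compared, they do not define an embedding.
Jayaram, Waingarten and Zhang~\cite{jwz} improve the approximation of locality-sensitive hashing from $O(\log^2n)$ to $\tilde O(\log n)$ by adapting the hash family to the data distribution.
What is new here is the encoding \eqref{eq:phi}, which lets each cloud compute its edge vectors alone, and the proof that it is stable.
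It gives $O(\log n)$ for all pairs, without $\log\log n$ factors and without access to the data.

\section{Algorithms}\label{sec:algorithms}

The map $F$ averages over all hierarchies.
We now give two finite versions of it.

\subsection{Sparse random features}

The block of $c$ can be nonzero only if $c$ contains some, but not all, of the atoms in $\hat c$.
Such cells correspond to the edges of a rooted tree with at most $n$ leaves in which every internal node has at least two children.
For $\mu\in\scal_n$, the vector $\Phi(\mu)$ therefore consists of $m_\mu$ and at most $2n-2$ nonzero blocks.
Since Lemma~\ref{lem:structure} holds for almost every draw, one draw suffices for nearest neighbor search.

\begin{corollary}[Nearest neighbors from one hierarchy]
Let $\mu,\nu_1,\ldots,\nu_N\in\pcal_n$, and let $\hat\nu$ minimize $\|\Phi(\mu)-\Phi(\nu_i)\|$ for one draw of the Poisson hierarchy. Then
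\[
\E\,W_1(\mu,\hat\nu)\le K_n\min_iW_1(\mu,\nu_i).
\]
\end{corollary}

To see this, let $\nu_*$ be a true nearest neighbor.
Almost surely $W_1(\mu,\hat\nu)\le\|\Phi(\mu)-\Phi(\hat\nu)\|\le\|\Phi(\mu)-\Phi(\nu_*)\|$, and we take expectations.

On $\{0,1\}^d$, only the first cut in each coordinate with threshold in $[0,1)$ affects the partitions.
This gives Algorithm~\ref{alg:features}.
After the coordinates have been sorted by level, it uses $O(nd)$ arithmetic operations per cloud, since it inspects each coordinate of each point once and spends $O(d)$ operations on each node of the tree.

\begin{algorithm}[htbp]
\SetKwInOut{Input}{input}
\caption{Sparse Wasserstein features for binary data.}\label{alg:features}
\Input{a measure $\mu$ with at most $n$ atoms in $\{0,1\}^d$.}
once for all clouds, draw $U$ uniform on $[0,1]$ and $T_1,\ldots,T_d$ standard exponential, and set $j_i=\lceil\log T_i-U\rceil$\\
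start with one group containing all atoms of $\mu$\\
\For{each value $j$ in $\{j_1,\ldots,j_d\}$, in increasing order}{
split every group according to the coordinates $i$ with $j_i=j$\\
if a group splits, record each part as its child, labeled by $j$ and the bits $(x_i)_{j_i\le j}$ common to the part
}
compute the masses and barycenters of all groups from the leaves upward\\
return $m_\mu$ and, for each recorded child $c$, its label, $\mu(c)$ and $v_\mu(c)$
\end{algorithm}

\subsection{Finite-dimensional features}

A single draw is discontinuous, so it expands some pairs of clouds by a large factor.
To preserve all distances with few coordinates, we blur each cut slightly, concatenate several draws and compress the result linearly.
The details are in Supplementary Material~\ref{supp:finite}.

\begin{theorem}[Polynomial embedding dimension]\label{thm:finite}
For $n\ge2$, the clouds of exactly $n$ points in $\{0,\ldots,\Delta\}^d$ embed in $\ell_1^m$ with distortion at most $12K_n$, where $m$ is bounded by a fixed polynomial in $n$, $d$ and $\log(2\Delta)$.
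\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We have shown that the $1$-Wasserstein distance between clouds of $n$ points embeds in $L_1$ with distortion $O(\log n)$ in every dimension, which is optimal.
The proof combines an encoding of barycenter increments that never contracts with a bound on its expansion that treats all scales together.
Sum pooling cannot achieve this distortion, and no map can achieve it for arbitrary weights.

Two questions remain.
For arbitrary weights, the exponent of $n$ lies between $1/3$ and $1$, and we do not know its value.
Also, Theorem~\ref{thm:finite} is an existence statement for grids.
It would be useful to have an efficiently computable map on all real-valued clouds with distortion $O(\log n)$ and dimension polynomial in $n$ and $d$ alone.

\newpage
\appendix
\section*{Supplementary Material}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

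\section{Proofs of the Structural Results}\label{supp:structure}

\begin{proof}[\rm\textbf{Proof of Lemma~\ref{lem:structure}}]
We use the usual greedy coupling on a tree.
Start at a level where all points of $\supp\mu\cup\supp\nu$ are separated, and move upward to a level where they share one cell.
In each cell, couple as much of the remaining $\mu$-mass as possible with the remaining $\nu$-mass.
Once $c$ has been processed, one of the two measures is exhausted in $c$, so later steps add nothing to $c\times c$.
The resulting coupling $\pi$ satisfies
\[
\pi(c\times c)=\min\{\mu(c),\nu(c)\}\qquad\text{for every cell }c.
\]
Consequently, if $(x,y)\sim\pi$ and $u$ is uniform on $(0,1]$, the pair $(\one_c(x),\one_c(y))$ has the same law as $(\one_{u\le\mu(c)},\one_{u\le\nu(c)})$.

For $x\in\supp\mu$ and $y\in\supp\nu$, the barycenter increments telescope:
\[
x=m_\mu+\sum_c\one_c(x)\,v_\mu(c),\qquad y=m_\nu+\sum_c\one_c(y)\,v_\nu(c).
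\]
Both sums have finitely many nonzero terms. Hence
\[
W_1(\mu,\nu)\le\int|x-y|\,d\pi\le|m_\mu-m_\nu|+\sum_c\int\big|\one_c(x)v_\mu(c)-\one_c(y)v_\nu(c)\big|\,d\pi .
\]
By the equality of laws, the right-hand side equals \eqref{eq:dist}.
\end{proof}

The second lemma uses the Mecke equation \cite[Chapter~4]{lastpenrose}.
For a Poisson process $\Pi$ with $\sigma$-finite, non-atomic intensity $\beta$ and a measurable $f\ge0$, it states that
\begin{equation}\label{eq:mecke}
\E\sum_{\zeta\in\Pi}f(\zeta,\Pi)=\int\E f(\zeta,\Pi\cup\{\zeta\})\,d\beta(\zeta).
\end{equation}

\begin{proof}[\rm\textbf{Proof of Lemma~\ref{lem:budget}}]
For a set $S\ni x$, let $S^\omega$ be the part of $S$ on the same side of $\omega$ as $x$.
The sets $S_t:=\supp\rho\cap c_t(x)$ form a continuous-time Markov chain with finitely many states, started at $S_0=\supp\rho$.
It moves from $S$ to $S^\omega$ when $\omega$ is born, and its jump rates are finite by \eqref{eq:cuts}.

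Let $\psi(S)$ be either $\log\rho(S)$ or $\#S$.
In both cases
\[
\psi(S)-\psi(S^\omega)\ge\frac{\rho(S\setminus S^\omega)}{\rho(S)} .
\]
Integrating over $\omega$ and using \eqref{eq:cuts}, we get
\[
\int\big(\psi(S_t)-\psi(S_t^\omega)\big)\,d\lambda(\omega)\ge\frac1{\rho(S_t)}\sum_{z\in S_t}\rho(z)|z-x|=R_t(\rho,x).
\]
By the forward equation of the chain, the expectation of the left-hand side is $-\frac d{dt}\E\psi(S_t)$.
Since $x\in S_t$ for all $t$,
\[
\int_0^\infty\E R_t(\rho,x)\,dt\le\psi(\supp\rho)-\psi(\{x\}).
\]
The two choices of $\psi$ give the first inequality.

For the second, let $\Omega$ be the set of cuts separating $x$ from $y$.
Let $\rho^\omega$ be $\rho$ conditioned on the side of $\omega$ that contains $x$.
Adding to the process a cut $\omega$ born by time $t$ turns $R_t(\rho,x)$ into $R_t(\rho^\omega,x)$.
We bound $\one_{\tau\le t}$ by the number of cuts in $\Omega$ born by time $t$ and apply \eqref{eq:mecke}:
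\[
\E\big[\one_{\tau\le t}R_t(\rho,x)\big]\le t\int_\Omega\E R_t(\rho^\omega,x)\,d\lambda(\omega).
\]
Divide by $t$, integrate over $t$, and apply the first inequality to each $\rho^\omega$.
The claim follows because $h(\rho^\omega,x)\le h(\rho,x)$ and $\lambda(\Omega)=|x-y|$.
\end{proof}

\section{Proof of the Distortion Bound (Theorem~\ref{thm:main})}\label{supp:upper}

We bound the speed of $\Phi$ along the segment from $\mu$ to $\nu$.
The two lemmas below hold for every fixed hierarchy.
Write $\Phi_j$ for the blocks of level $j$.
For $\rho\in\pcal$, a signed measure $\sigma$ on $\supp\rho$ and a cell $c$ with $\rho(c)>0$, put
\[
g_c(\sigma):=\sum_{z\in c}\sigma(z)\big(z-m_\rho(c)\big),
\]
and define
\[
N_{\rho,j}(\sigma):=\sum_{c\in\ccal_j:\ \rho(c)>0}\Big(|\sigma(c)|\,|v_\rho(c)|+\Big|g_c(\sigma)-\frac{\rho(c)}{\rho(\hat c)}\,g_{\hat c}(\sigma)\Big|\Big).
\]
This is a seminorm in $\sigma$.

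\begin{lemma}[Speed along a segment]\label{lem:speed}
With $\rho_s:=(1-s)\mu+s\nu$,
\[
\|\Phi_j(\mu)-\Phi_j(\nu)\|\le\int_0^1N_{\rho_s,j}(\nu-\mu)\,ds .
\]
\end{lemma}

\begin{proof}
Fix a cell $c$ of level $j$ that meets $\supp\mu\cup\supp\nu$.
Put $a(s):=\rho_s(c)$, $v(s):=v_{\rho_s}(c)$ and $b(s):=\one_{(0,a(s)]}v(s)$.
On $(0,1)$ the function $a$ is positive, and $v$ is smooth and bounded. Also
\[
\|b(s')-b(s)\|\le|a(s')-a(s)|\,|v(s')|+a(s)\,|v(s')-v(s)|.
\]
Thus $b$ is locally Lipschitz on $(0,1)$, with speed at most $|a'||v|+a|v'|$.
It is continuous at each endpoint, because there either $a>0$ and $v$ is continuous, or $a\to0$ and $v$ is bounded.
Hence
\[
\|b(1)-b(0)\|\le\int_0^1\big(|a'||v|+a|v'|\big)\,ds .
\]
With $\sigma=\nu-\mu$ we have $a'=\sigma(c)$.
The quotient rule gives $\frac d{ds}m_{\rho_s}(c)=g_c(\sigma)/\rho_s(c)$, where $g_c$ is taken at $\rho_s$, and the same holds for $\hat c$.
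So the integrand is the term of $c$ in $N_{\rho_s,j}(\sigma)$.
Summing over $c$ completes the proof.
\end{proof}

\begin{lemma}[Cost of one level]\label{lem:level}
Let $x$ and $y$ be atoms of $\rho$, and let $c$ be the cell of level $j$ containing $x$.
\begin{enumerate}
\item[(i)] If $y\in c$, then $N_{\rho,j}(\delta_y-\delta_x)=2|x-y|\big(1-\rho(c)/\rho(\hat c)\big)$.
\item[(ii)] In all cases, $N_{\rho,j}(\delta_x)\le2|x-m_\rho(c)|+2|x-m_\rho(\hat c)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts only the children of $\hat c$ contribute.

(i) The measure $\sigma=\delta_y-\delta_x$ gives mass zero to every cell of level $j$, and $g_c(\sigma)=g_{\hat c}(\sigma)=y-x$.
The cell $c$ contributes $|x-y|(1-\rho(c)/\rho(\hat c))$.
Each other child $c'$ contributes $|x-y|\rho(c')/\rho(\hat c)$, and these terms add up to the same amount.

(ii) The masses of the children of $\hat c$ sum to $\rho(\hat c)$. Hence
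\[
N_{\rho,j}(\delta_x)\le|v_\rho(c)|+|x-m_\rho(c)|+|x-m_\rho(\hat c)|.
\]
The first term is at most the sum of the other two.
\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorem~\ref{thm:main}}]
The lower bound follows from Lemma~\ref{lem:structure}.
For the upper bound we first show that, for distinct atoms $x,y$ of any $\rho\in\pcal$,
\begin{equation}\label{eq:dipole}
\E\sum_jN_{\rho,j}(\delta_y-\delta_x)\le9\,|x-y|\,\big(h(\rho,x)+h(\rho,y)\big).
\end{equation}
Let $\tau$ be the time at which $x$ and $y$ are first separated.

\emph{Levels with $t_j<\tau$.}
The masses $a_j:=\rho(c_{t_j}(x))$ decrease from $1$ to $\rho(x)$, with at most $\#\supp\rho-1$ strict decreases.
Since $1-a_j/a_{j-1}\le\min\{1,\log(a_{j-1}/a_j)\}$, we have
\[
\sum_j(1-a_j/a_{j-1})\le h(\rho,x).
\]
By Lemma~\ref{lem:level}(i), these levels contribute at most $2|x-y|h(\rho,x)$.
The same holds with $y$ in place of $x$.
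Averaging the two bounds, they contribute at most $|x-y|(h(\rho,x)+h(\rho,y))$.

\emph{Levels with $t_j\ge\tau$.}
Here we use $N_{\rho,j}(\delta_y-\delta_x)\le N_{\rho,j}(\delta_x)+N_{\rho,j}(\delta_y)$.
Write $R_t=R_t(\rho,x)$.
By convexity $|x-m_\rho(c_t(x))|\le R_t$, so Lemma~\ref{lem:level}(ii) and a shift of the index give
\[
\sum_j\one_{\tau\le t_j}N_{\rho,j}(\delta_x)
\le2\sum_j\one_{\tau\le t_j}\big(R_{t_j}+R_{t_{j-1}}\big)
=2\sum_j\big(2\cdot\one_{\tau\le t_j}+\one_{t_j<\tau\le et_j}\big)R_{t_j}.
\]
For measurable $f\ge0$ we have $\E_U\sum_jf(e^{j+U})=\int_0^\infty f(t)\,dt/t$.
As $U$ is independent of the cuts, the expectation of the last expression is
\[
4\int_0^\infty\E\big[\one_{\tau\le t}R_t\big]\frac{dt}t+2\int_0^\infty\E\big[\one_{t<\tau\le et}R_t\big]\frac{dt}t .
\]
The indicator $\one_{t<\tau\le et}$ is at most the number of cuts born in $(t,et]$ that separate $x$ from $y$.
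This number is independent of $R_t$ and has mean $(e-1)t|x-y|$.
By Lemma~\ref{lem:budget}, the display is therefore at most $(2e+2)|x-y|h(\rho,x)$.
The same argument applies to $y$.
Since $1+(2e+2)<9$, this proves \eqref{eq:dipole}.

Now let $\pi$ be a coupling of $\mu$ and $\nu$.
Then $\nu-\mu=\sum\pi(x,y)(\delta_y-\delta_x)$ and $|m_\mu-m_\nu|\le\sum\pi(x,y)|x-y|$, where the sums run over $\supp\pi$.
Lemma~\ref{lem:speed}, the triangle inequality for $N_{\rho_s,j}$, Tonelli's theorem and \eqref{eq:dipole} yield
\[
\E\|\Phi(\mu)-\Phi(\nu)\|\le\sum\pi(x,y)\,|x-y|\Big(1+9\int_0^1\big(h(\rho_s,x)+h(\rho_s,y)\big)\,ds\Big).
\]
We have $\rho_s(x)\ge(1-s)\mu(x)$ and $\rho_s(y)\ge s\nu(y)$, and $\int_0^1\log(1/s)\,ds=1$.
So the integral is at most $2+\log\frac1{\mu(x)\nu(y)}$, which proves \eqref{eq:main}.
If $\mu,\nu\in\scal_n$, the integral is also at most $2(2n-1)$, which gives the bound $36n$.
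Finally, $\Phi(\delta_0)=0$, so taking $\nu=\delta_0$ shows that $F(\mu)$ is integrable.
\end{proof}

\section{Proofs of the Lower Bounds}\label{supp:lower}

\subsection{Proof of Corollary~\ref{cor:optimal}}

Every $L_1$ distance is a squared Hilbert distance.
It therefore suffices to consider a Hilbert-valued map $G$ with $W_1\le\|G(\mu)-G(\nu)\|_2^2\le DW_1$ on $\pcal_n$, and to show that $D\ge q/100$ for $q:=2\lfloor\log_2n\rfloor$.
As $D\ge1$, we may assume $q>100$.
We follow~\cite{khotnaor}.

A Hamming ball of radius $q/10$ in $\F_2^q$ has at most $2^{0.47q}$ points.
So the balls around the points of a subspace of dimension at most $q/2$ cover at most a fraction $2^{-0.03q}\le1/2$ of $\F_2^q$.
By repeatedly adjoining an uncovered vector, we obtain a subspace $V$ of dimension $q/2$ whose nonzero vectors all have weight greater than $q/10$.

Identify $\F_2^q$ with a subcube of $\{0,1\}^d$, and let $\mu_z$ be uniform on $z+V^\perp$.
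This is a cloud of $2^{q/2}\le n$ points, and $W_1(\mu_z,\mu_{z'})$ is the distance from $z+z'$ to $V^\perp$.
By the covering estimate applied to $V^\perp$, we have $\E W_1(\mu_z,\mu_{z'})\ge q/20$ for independent uniform $z,z'$.

The function $f(z):=G(\mu_z)$ is invariant under translation by $V^\perp$, so its Fourier coefficients $\hat f(\alpha)$ vanish outside $V$. Hence
\begin{align*}
Dq&\ge\sum_{i=1}^q\E\|f(z)-f(z+e_i)\|_2^2=4\sum_\alpha|\alpha|\,\|\hat f(\alpha)\|_2^2\\
&\ge\frac q5\cdot2\sum_{\alpha\ne0}\|\hat f(\alpha)\|_2^2=\frac q5\,\E\|f(z)-f(z')\|_2^2\ge\frac{q^2}{100}.
\end{align*}
This proves the corollary.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We repeatedly insert midpoints into a stretched pair and find a pair that is stretched more.
This scheme is familiar from lower bounds for diamond graphs and online embeddings~\cite{leeraghavendra,newman}.
For part (b) we linearize the map in every round.
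Linearization was applied to embeddings of $W_1$ in~\cite{naorschechtman}.

\begin{lemma}[One round]\label{lem:round}
Let $D\ge1$, let $k\ge16D^2$ be an integer, and let $p,q\in\{0,1\}^d$ be such that $\ell:=|p-q|$ is a power of two larger than $k$.
There is a set $Z\subset\{0,1\}^d$ of $2k$ points, at distance $\ell/2$ from both $p$ and $q$ and at distance at least $\ell/2$ from each other, with the following property.
Suppose that $\varphi:Z\cup\{p,q\}\to L_1$ satisfies $\|\varphi(p)-\varphi(q)\|\le D\ell$ and
\begin{equation}\label{eq:halves}
\Big\|\sum_{z\in A}\varphi(z)-\sum_{z\in Z\setminus A}\varphi(z)\Big\|\ge\frac{k\ell}2\qquad\text{for all }A\subset Z\text{ with }\#A=k .
\end{equation}
Then some $z\in Z$ satisfies
\[
\frac{\max\{\|\varphi(p)-\varphi(z)\|,\|\varphi(z)-\varphi(q)\|\}}{\ell/2}\ge\frac{\|\varphi(p)-\varphi(q)\|}{\ell}+\frac14 .
\]
\end{lemma}

\begin{proof}
Index the coordinates where $p$ and $q$ differ by $\F_2^r$, where $\ell=2^r$, and choose $k$ distinct nonzero linear forms on $\F_2^r$.
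Let $z_a^+$ agree with $q$ where the $a$-th form is zero, and with $p$ elsewhere.
Let $z_a^-$ agree with $q$ where that form is one, and with $p$ elsewhere.
These $2k$ points have the stated distances.

For a real function $f$ on $Z\cup\{p,q\}$, let $e_f(z)$ be the distance from $f(z)$ to the interval with endpoints $f(p)$ and $f(q)$. Then
\begin{equation}\label{eq:excess}
2e_f(z)=|f(p)-f(z)|+|f(z)-f(q)|-|f(p)-f(q)|.
\end{equation}
Let $\varepsilon_1,\ldots,\varepsilon_k$ be independent uniform signs.
Replacing each $f(z)$ by the nearest point of the interval, and then using the Cauchy--Schwarz inequality, gives
\[
\E\Big|\sum_a\varepsilon_a\big(f(z_a^+)-f(z_a^-)\big)\Big|\le\sqrt k\,|f(p)-f(q)|+\sum_{z\in Z}e_f(z).
\]
Apply this to the values of $\varphi$ at each point of the underlying measure space, and integrate.
By \eqref{eq:halves} and $\sqrt k\,D\le k/4$,
\[
\frac{k\ell}2\le\frac{k\ell}4+\sum_{z\in Z}\int e_\varphi(z).
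\]
So $\int e_\varphi(z)\ge\ell/8$ for some $z$.
By \eqref{eq:excess},
\[
\|\varphi(p)-\varphi(z)\|+\|\varphi(z)-\varphi(q)\|\ge\|\varphi(p)-\varphi(q)\|+\ell/4 ,
\]
which implies the claim.
\end{proof}

Given $D\ge1$, put $k:=\lceil16D^2\rceil\le17D^2$ and $r_*:=\lceil4D-2\rceil\le4D-1$.
Let $\ell_0$ be the largest power of two not exceeding $d$.
If $d\ge2^{9D}$, then $d\ge2^{4D}k$, and so $\ell_02^{-r_*}>k$.
In that case a pair at distance $\ell_0$ can be halved $r_*$ times within the range of Lemma~\ref{lem:round}.

\begin{proof}[\rm\textbf{Proof of Theorem~\ref{thm:lower}(a)}]
Suppose that a sum-pooling map has distortion at most $D<\min\{\sqrt n/5,(\log_2d)/9\}$, and scale it so that it does not contract.
Then $k\le n$.
The uniform measures on $A$ and $Z\setminus A$ are at $W_1$ distance at least $\ell/2$, so \eqref{eq:halves} holds.
Start from a pair at distance $\ell_0$, for which $\|\varphi(p)-\varphi(q)\|/|p-q|\ge1$.
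After $r_*$ applications of Lemma~\ref{lem:round} we reach a pair for which this ratio is at least $1+r_*/4>D$, a contradiction.
\end{proof}

For part (b) we need two classical results.

\begin{lemma}[Kirchheim~\cite{kirchheim}]\label{lem:kirchheim}
Let $G$ be a Lipschitz map from an open subset of $\R^m$ to a normed space.
For almost every $\rho$ there is a seminorm $N$ on $\R^m$ such that
\[
\|G(\rho+\sigma)-G(\rho+\sigma')\|=N(\sigma-\sigma')+o(|\sigma|+|\sigma'|)\qquad\text{as }\sigma,\sigma'\to0.
\]
\end{lemma}

\begin{lemma}[Bretagnolle, Dacunha-Castelle and Krivine~\cite{bdck}]\label{lem:bdck}
Let $N$ be a norm on $\R^m$ such that the kernel $N(\sigma-\sigma')$ is conditionally negative definite.
Then $(\R^m,N)$ is linearly isometric to a subspace of $L_1$.
\end{lemma}

\begin{proof}[\rm\textbf{Proof of Theorem~\ref{thm:lower}(b)}]
Suppose that $W_1\le\|G(\mu)-G(\nu)\|\le DW_1$ for all measures with at most $n$ atoms in $\{0,1\}^d$, where $D<\min\{n^{1/3}/6,(\log_2d)/9\}$.
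Then $2+2kr_*\le136D^3\le n$.

We show by induction that, for $r=0,\ldots,r_*$, there are a set $X_r\subset\{0,1\}^d$ of at most $2+2kr$ points, points $p,q\in X_r$ at distance $\ell_02^{-r}$, a number $\varepsilon>0$, and probability measures $\rho$ and $\rho'=\rho+\varepsilon(\delta_q-\delta_p)$ on $X_r$ such that
\begin{equation}\label{eq:induction}
\|G(\rho')-G(\rho)\|>\Big(\frac12+\frac r4\Big)\,\varepsilon\,|p-q| .
\end{equation}
For $r=r_*$ this is a contradiction, since $W_1(\rho,\rho')=\varepsilon|p-q|$ and $1/2+r_*/4\ge D$.
For $r=0$ we take $\rho=\delta_p$ and $\rho'=\delta_q$.

Assume \eqref{eq:induction} for some $r<r_*$.
Put $X_{r+1}:=X_r\cup Z$, with $Z$ from Lemma~\ref{lem:round}.
The map $G$ is defined and Lipschitz on the simplex of probability measures on $X_{r+1}$.
Mix $\rho$ and $\rho'$ with the same small amount of the uniform measure on $X_{r+1}$.
This moves the segment between them into the relative interior of the simplex, and by continuity it preserves the strict inequality \eqref{eq:induction}, with a slightly smaller $\varepsilon$.
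By Fubini's theorem, after a further small translation of the segment, the conclusion of Lemma~\ref{lem:kirchheim} holds at almost every one of its points.
The distance between the ends of a Lipschitz curve is at most the integral of its speed.
Hence at some point $\rho_*$ of the segment the seminorm $N$ exists and satisfies
\[
N(\delta_q-\delta_p)>\Big(\frac12+\frac r4\Big)|p-q| .
\]

The seminorm $N$ is defined on the signed measures on $X_{r+1}$ of total mass zero, and
\begin{equation}\label{eq:limit}
N(\sigma-\sigma')=\lim_{s\downarrow0}\frac1s\,\|G(\rho_*+s\sigma)-G(\rho_*+s\sigma')\| .
\end{equation}
By Kantorovich duality, $W_1$ is a norm of the difference of its arguments.
So \eqref{eq:limit} gives
\[
W_1(\alpha,\beta)\le N(\alpha-\beta)\le D\,W_1(\alpha,\beta)
\]
for all probability measures $\alpha,\beta$ on $X_{r+1}$.
In particular $N$ is a norm.
The kernel \eqref{eq:limit} is a pointwise limit of $L_1$ distances, so it is conditionally negative definite.
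Let $T$ be the linear isometry from Lemma~\ref{lem:bdck}, and put $\varphi(x):=T(\delta_x-\delta_p)$.

By the last display, $\varphi$ satisfies the assumptions of Lemma~\ref{lem:round}.
We obtain a pair $(p',q')$, equal to $(p,z)$ or $(z,q)$, with
\[
N(\delta_{q'}-\delta_{p'})>\Big(\frac12+\frac{r+1}4\Big)|p'-q'| .
\]
By \eqref{eq:limit}, the measures $\rho_*$ and $\rho_*+s(\delta_{q'}-\delta_{p'})$ satisfy \eqref{eq:induction} for $r+1$ when $s>0$ is small.
\end{proof}

\section{Proof of the Dimension Bound (Theorem~\ref{thm:finite})}\label{supp:finite}

We use the following property of normalized adjacency matrices of unbalanced expanders.

\begin{lemma}[Berinde et al.~\cite{berinde}]\label{lem:rip}
For all $k\ge1$ and $M\ge2$ there is a matrix $A$ with $M$ columns and $O(k\log M)$ rows such that $\|Aw\|\le\|w\|$ for all $w$, and $\|Aw\|\ge\|w\|/2$ whenever $w$ has at most $k$ nonzero coordinates.
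\end{lemma}

\begin{proof}[\rm\textbf{Proof of Theorem~\ref{thm:finite}}]
Let $\Gamma:=\{0,\ldots,\Delta\}^d$.
For a cloud of $n$ points, each block of $\Phi$ is constant on the intervals $((a-1)/n,a/n]$, so it may be regarded as a vector in $\ell_1^{nd}$.
Then $\Phi(\mu)$ has at most $2n^2d$ nonzero coordinates.

\emph{A regular event.}
Put $\Lambda:=C_0\log(2d\Delta)$ for a large absolute constant $C_0$, and put $t_{\min}:=1/(100d\Delta)$.
Call level $j$ \emph{active} if $t_{\min}<t_j\le\Lambda$.
There are at most $\Lambda$ active levels, and for each of them $\ell_j:=\Lambda/t_j\ge1$.
A cut \emph{belongs} to level $j$ if it is born in $(t_{j-1},t_j]$.
Let $\gcal$ be the event that the following hold.
\begin{enumerate}
\item[(G1)] No cut born by time $t_{\min}$ has its threshold in $[0,\Delta]$.
\item[(G2)] All points of $\Gamma$ are separated at the last active level.
\item[(G3)] For each active $j$, each coordinate and each integer $-1\le a\le\Delta+1$, the interval $[a\ell_j,(a+1)\ell_j)$ contains between $1$ and $2\Lambda$ thresholds belonging to level $j$.
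\end{enumerate}
Condition (G1) fails with probability at most $0.01$, and (G2) with probability at most $d\Delta e^{-\Lambda/e}$.
Given $U$, each count in (G3) is Poisson with mean $(1-1/e)\Lambda$, so (G3) fails with probability at most $2\Lambda d(\Delta+3)e^{-\Lambda/2}$.
Thus $\Pr(\gcal)\ge0.9$ when $C_0$ is large.

\emph{Blurring the cuts.}
Put $\eta:=1/(100nd\Lambda)$.
Displace the threshold of every cut belonging to an active level $j$ by an independent amount, uniform on $[-\eta/t_j,\eta/t_j]$.
Note that $\eta/t_j<\ell_j$.
Independent, identically distributed displacements preserve a homogeneous Poisson process on the line, so the displaced hierarchy has the same law as the original one.

On $\gcal$, let $\Psi(\mu)$ be the average, over the displacements only, of the root block and the active blocks of $\Phi(\mu)$ for the displaced hierarchy.
By (G1) and (G3), all labels that occur satisfy $0\le\kappa_i\le2\Lambda^2(\Delta+3)$.
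So $\Psi$ takes values in $\ell_1^M$ with $\log M=O(d\Lambda+\log n)$.
Let $A$ be the matrix of Lemma~\ref{lem:rip} for this $M$ and $k=4n^2d$.

\emph{Lower bound for one draw.}
Fix clouds $\mu,\nu$.
Consider the event that some threshold belonging to an active level $j$ lies within $\eta/t_j$ of the corresponding coordinate of the origin or of an atom of $\mu$ or $\nu$.
Its probability is at most $2\eta\Lambda d(2n+1)\le0.06$.
Outside this event, the displacements change neither the cells nor the labels of the atoms.
On $\gcal$ the inactive blocks vanish, by (G1) and (G2).
In that case $\Psi$ agrees with $\Phi$ at $\mu$ and $\nu$.
Lemmas~\ref{lem:structure} and~\ref{lem:rip} therefore give
\begin{equation}\label{eq:onedraw}
\Pr\Big(\|A\Psi(\mu)-A\Psi(\nu)\|\ge\tfrac12W_1(\mu,\nu)\ \Big|\ \gcal\Big)\ge0.9 .
\end{equation}

\emph{Upper bound for one draw.}
Call $\mu,\nu$ \emph{adjacent} if $\nu-\mu=(\delta_y-\delta_x)/n$ with $|x-y|=1$.
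An optimal coupling of two clouds of $n$ points can be chosen to be a matching, so $W_1$ is the path metric generated by adjacent pairs.
For such a pair put $Y:=n\|\Psi(\mu)-\Psi(\nu)\|$.
Jensen's inequality and Theorem~\ref{thm:main} give $\E[Y\mid\gcal]\le\frac{10}9K_n$.

We also need a deterministic bound on $Y$ on the event $\gcal$.
Fix an active level $j$.
If $j-1$ is active, then by (G3) two points of $\Gamma$ that differ by at least $4\ell_{j-1}$ in some coordinate are separated at level $j-1$, whatever the displacements.
The cells of level $j-1$ thus meet $\Gamma$ in sets of diameter at most $4d\ell_{j-1}\le11d\Lambda/t_j$.
If $j-1$ is not active, the last bound holds as well, because $\Gamma$ has diameter $d\Delta\le e/(100t_j)$.
By Lemmas~\ref{lem:speed} and~\ref{lem:level}, the quantity $n\|\Phi_j(\mu)-\Phi_j(\nu)\|$ for the displaced hierarchy is therefore at most $2$ if $x$ and $y$ share a cell of level $j$, and at most $88d\Lambda/t_j$ otherwise.

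By (G3), at most $8\Lambda$ cuts belonging to an active level $j'$ can separate $x$ from $y$ after displacement.
Each does so with probability at most $t_{j'}/(2\eta)$.
By (G1), $x$ and $y$ are thus separated at level $j$ with probability at most
\[
\sum_{j'\le j}\frac{4\Lambda t_{j'}}\eta\le\frac{7\Lambda t_j}\eta
\]
over the displacements.
Adding the root block and all active levels, we find
\[
Y\le B:=1+\Lambda\big(2+616\,d\Lambda^2/\eta\big)=O(nd^2\Lambda^4).
\]

\emph{Concatenation.}
Draw independent copies $\Psi_1,\ldots,\Psi_N$ conditioned on $\gcal$, and consider the map
\[
\mu\longmapsto\frac1N\big(A\Psi_1(\mu),\ldots,A\Psi_N(\mu)\big).
\]
For a fixed adjacent pair, Chernoff's bound shows that the average of the $N$ copies of $Y$ exceeds $3K_n$ with probability at most $e^{-N/(3B)}$.
For any fixed pair, Hoeffding's inequality shows that fewer than half of the copies satisfy the event in \eqref{eq:onedraw} with probability at most $e^{-0.32N}$.
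There are at most $(\Delta+1)^{2nd}$ pairs.
So for some $N=O(Bnd\log(2\Delta))$ there is a draw for which none of these failures occurs.
For this draw, all distances lie between $W_1/4$ and $3K_nW_1$.
The number of coordinates is $O(Nn^2d\log M)$, which is polynomial in $n$, $d$ and $\log(2\Delta)$.
\end{proof}

\end{document}
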